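# Prolate Matrices, Commuting Tridiagonal Operators and Elliptic Hypergeometric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite symmetric matrices all of whose finite sections commute with a Jacobi matrix, with no assumption on the form of the entries. If some block below the diagonal has rank at least four, we prove that such a matrix belongs to a single twelve-parameter family, generated by an explicit recursion, whose members are determined up to signs by their $7\times7$ corners. A very general member is an elliptic hypergeometric kernel, and every member, including the Pascal matrix, is a limit of these kernels. The matrices that fail the rank condition have simple degenerate shapes. Lastly, we show that the commuting operators of the elliptic kernels do not come from the Fourier algebra of any bispectral function satisfying two nondegeneracy conditions, and we give a real example of this phenomenon in closed form.

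## 1. Introduction

Slepian's discrete sine kernel, the Hilbert matrix and the symmetric Pascal matrix share a rare property: for every $N$, the $N\times N$ section commutes with a tridiagonal matrix of simple spectrum [S, G2, CZ]. This is the discrete form of the prolate spheroidal property of time and band limiting. For the Pascal matrix, Casper and Zurrián [CZ] traced it to two semi-infinite Jacobi matrices that commute with the whole matrix, and they found these in the Fourier algebra of a bispectral function.

In this paper we take up the converse questions. Which matrices have this property, and is bispectrality always the reason?

By a **Jacobi matrix** we mean a complex symmetric tridiagonal matrix whose entries next to the diagonal are all nonzero. We call a semi-infinite complex symmetric matrix $T$ **prolate** if every section $T_N=(T_{jk})_{0\le j,k<N}$ commutes with some Jacobi matrix. No relation is assumed between the Jacobi matrices for different $N$. Put
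$$\rho(T)=\sup_n\ \operatorname{rank}\,(T_{jk})_{j\ge n,\ k<n}.$$
The Pascal and Hilbert matrices are totally positive, so both have $\rho=\infty$.

**Main Theorem.** *Let $T$ be prolate and let $\rho=\rho(T)$.*

*(a) If $\rho\ge2$, the semi-infinite symmetric tridiagonal matrices commuting with $T$ form a three-dimensional space, with a basis $I,J,\widetilde J$ in which $J$ is a Jacobi matrix. There are distinct numbers $P_1,P_2,\dots$ such that, for $N\ge2$, the Jacobi matrix commuting with $T_N$ is $(\widetilde J-P_NJ)_N$, up to rescaling and adding a scalar.*

*(b) If $\rho=0$, then $T$ is scalar. If $\rho=1$, each $T_N$ with $N\geq 2$ is a scalar plus a Jacobi matrix, the inverse of a Jacobi matrix, or a matrix of rank one. If $2\le\rho<\infty$, then $T$ is a scalar plus a matrix of rank $\rho$.*

*(c) If $\rho\ge4$, then $T$ is an entrywise limit of elliptic kernels. Any other prolate matrix with $\rho\ge4$ and the same section $T_7$ is conjugate to $T$ by a diagonal matrix of signs.*

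*(d) Conversely, elliptic kernels are prolate and have $\rho=\infty$. The prolate matrices with $\rho\ge4$ form a twelve-parameter family, consisting exactly of the matrices produced by the recursion of Section 3. A very general member of this family is an elliptic kernel.*

The **elliptic kernels** are constructed in Section 4. They have the form
$$T_{jk}=\mathcal L'(f_jg_k),\qquad\text{where}\quad \mathcal L(f_jg_k)=\delta_{jk}.$$
Here $f_j,g_k$ are elliptic functions, and $\mathcal L,\mathcal L'$ are independent solutions of the Pearson equation for the elliptic hypergeometric weight with eight balanced parameters. They play the roles that integration over the whole spectrum and integration over the band play in time and band limiting. The lattice accounts for two parameters, the weight for seven, and the pair $(\mathcal L,\mathcal L')$ up to scale for three.

Part (a) shows that the mechanism found in [CZ], where $P_N=N^2$, is forced as soon as $\rho\ge 2$. Its bispectral origin is not forced. In Section 6 we prove that, for an elliptic kernel, $J$ and $\widetilde J$ cannot both lie in the Fourier algebra of a bispectral function that is regular and has a finite-to-one eigenvalue. The same holds for the real prolate matrix
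$$T_{jk}=\frac{\sqrt{\operatorname{sc}'(x_j)\operatorname{sc}'(x_k)}}{\operatorname{sc}(x_j)+\operatorname{sc}(x_k)},\qquad x_j=x_0+j\eta, \tag{1.1}$$
where $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ and $x_0,\eta$ are generic. These statements concern a single matrix $T$, which corresponds to one fixed band limit.

The earlier classifications that we know prescribe the shape of the kernel. They treat Toeplitz matrices [G1], Hankel matrices paired with the Askey scheme [ŠŠ], and convolution operators [GH]. In the other direction, the bispectral problem [DG] was posed in order to explain commuting operators, and it yields general sufficient conditions [P, GVZ, CY, CGYZ]. The eigenvectors of the Pascal matrix are studied further in [C].

Several of our tools are known. The weight belongs to Spiridonov's theory of elliptic hypergeometric integrals [Sp], and its semiclassical biorthogonal functions were studied by Rains [R1] in connection with the elliptic Painlevé equation. Our difference operators are van Diejen operators [vD] up to a gauge transformation; see also [R2]. Describing such operators by the way they add one pole to a rational function follows [TVZ]. Section 6 combines the growth of Fourier algebras [CY] with an argument on moving poles in the spirit of [AS]. The main new point is that this one family accounts for every prolate matrix with $\rho\geq4$.

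**Notation.**

- Indices start at $0$, and $e_0,e_1,\dots$ is the standard basis.
- For a symmetric tridiagonal matrix $K$, we write $b_n(K)=K_{nn}$ and $a_n(K)=K_{n-1,n}$.
- $T[n,N]$ is the block of $T$ with rows $n,\dots,N-1$ and columns $0,\dots,n-1$.
- *Very general* means outside a countable union of proper algebraic subsets.

## 2. Finite sections and the commuting pencil

Throughout this section $T$ is prolate, and $K_N$ is a Jacobi matrix commuting with $T_N$.

### 2.1. Ranks of off-diagonal blocks

We begin with what a single commuting matrix says about $T_N$.

**Lemma 2.1.** *There is an integer $\rho_N\le N/2$ such that $\operatorname{rank}T[n,N]=\min(n,N-n,\rho_N)$ for $0\le n\le N$.*

*Proof.* Let $\chi$ be the characteristic polynomial of $K_N$. The map $p\mapsto p(K_N)e_0$ identifies $\mathbb C[x]/(\chi)$ with $\mathbb C^N$. It sends the polynomials of degree less than $n$ onto the span of $e_0,\dots,e_{n-1}$, and it turns $T_N$ into multiplication by a polynomial $f$.

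The pairs $(p,q)$ with $fp\equiv q \pmod\chi$ form a submodule of $\mathbb C[x]^2$ of codimension $N$. Such a module has a basis whose two leading coefficient vectors are linearly independent [F]. The degrees $\rho_N\le\rho_N'$ of these basis elements add up to $N$.

The kernel of $T[n,N]$ is isomorphic to the space of pairs of degree less than $n$. Its dimension is therefore $(n-\rho_N)_++(n-\rho_N')_+$, which gives the stated rank. ∎

Since $\rho_N=\max_n\operatorname{rank}T[n,N]$, we have $\rho_N\le\rho_{N+1}\le\rho_N+1$ and $\rho=\sup_N\rho_N$.

To compare different sections, consider the equations $(KT)_{jk}=(TK)_{jk}$ with $j,k<n$, for a symmetric tridiagonal matrix $K$. They involve only $T_{n+1}$ and the first $n$ rows of $K$, that is, the entries $b_0,a_1,\dots,b_{n-1},a_n$. Let $V_n\subseteq\mathbb C^{2n}$ be their solution space.

The elements of $V_n$ with $a_n=0$ are the symmetric tridiagonal matrices commuting with $T_n$. Thus $V_n$ contains $I$ and $K_n$. It also contains the first $n$ rows of $K_{n+1}$, for which $a_n\neq0$.

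**Proposition 2.2.** *For all $n\le N$ we have $\operatorname{rank}T[n,N]=\min(n,N-n,\rho)$.*

*Proof.* It suffices to show that a jump from $\rho_s=r$ to $\rho_{s+1}=r+1$ can only occur at $s=2r+1$. Otherwise, take the first jump with $s\ge2r+2$. All earlier jumps occurred on time, so $\rho_{s-1}=r$.

Put $n=s-r-1\ge r+1$. The block $T[n,s]$ has $r+1$ rows and rank $r$, and its first $r$ rows are independent. Hence there is a vector $v$ supported on $\{n,\dots,s-1\}$ with $v_{s-1}\ne0$ and $(Tv)_k=0$ for $k<n$.

Choose $K=K_{s+1}-cK_s\in V_s$ with $a_n(K)=0$. It still has $a_s(K)\ne0$. Then $Kv$ is supported on $\{n,\dots,s\}$, its last entry is nonzero, and
$$(TKv)_k=(KTv)_k=0\qquad(k<n).$$
So $v$ and $Kv$ give two independent relations among the $r+2$ rows of $T[n,s+1]$. But this block has rank $r+1$ by Lemma 2.1. ∎

### 2.2. The pencil

Let $V$ be the space of semi-infinite symmetric tridiagonal matrices commuting with $T$.

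**Theorem 2.3.** *If $\rho\ge2$, then $\dim V=3$ and the restriction $V\to V_n$ is bijective for all $n\ge2$. Moreover, part (a) of the Main Theorem holds.*

*Proof.* An element of the kernel of $V_{n+1}\to V_n$ is a pair $(b_n,a_{n+1})$ with
$$b_nT_{nk}+a_{n+1}T_{n+1,k}=0\qquad(k<n).$$
For $n\ge2$ the block $T[n,n+2]$ has rank two, so this kernel is zero.

Proposition 2.2 also gives $T_{01}\ne0$. Hence $V_2$ is defined by one nontrivial equation in $\mathbb C^4$. On the other hand, $I,K_n,K_{n+1}$ are independent in $V_n$ for $n\geq2$. So all these spaces have dimension three, and the restrictions are bijective.

Each $a_n$ is a nonzero functional on $V$, so some $J\in V$ has all $a_n(J)\ne0$. Complete $I,J$ to a basis by $\widetilde J$, and put $P_n=a_n(\widetilde J)/a_n(J)$. The elements of $V$ with $a_N=0$ are spanned by $I$ and $\widetilde J-P_NJ$. One of them restricts to $K_N$, which has $a_n\neq0$ for $n<N$. Therefore $P_n\ne P_N$ for $n<N$. ∎

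When $\rho\ge2$, we identify $\mathbb C[x]$ with the finitely supported vectors by $p\mapsto p(J)e_0$. Then $J$ is multiplication by $x$, and $\widetilde J$ is described by the polynomials
$$y_n=\widetilde Jx^n=P_{n+1}x^{n+1}+\text{lower terms}. \tag{2.1}$$

### 2.3. The degenerate cases

**Proposition 2.4.** *Part (b) of the Main Theorem holds.*

*Proof.* If $\rho=0$, then $T_N$ is diagonal and commutes with a Jacobi matrix, so it is scalar.

If $\rho=1$, the proof of Lemma 2.1 gives $p(K_N)T_N=q(K_N)$ with $p\neq0$ and $\deg p,\deg q\le1$. Either $T_N$ is a linear function of $K_N$, or $(K_N-\lambda)(T_N-c)$ is scalar for some $\lambda,c$. In the second case $T_N-c$ is the inverse of a Jacobi matrix if that scalar is nonzero, and has rank one if it is zero.

Now let $2\le\rho<\infty$. For $n>\rho$, the polynomials $u$ of degree less than $n$ for which $Tu$ is also a polynomial of degree less than $n$ form a space of dimension $n-\rho$. Taking $n=\rho+1$, we get $p\ne0$ and $q=Tp$, both of degree at most $\rho$. Since $T(pu)=qu$, a dimension count shows that every polynomial which $T$ sends to a polynomial is a multiple of $p$.

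This applies to $\widetilde Jp$. Hence $\widetilde Jp=pu$ and $\widetilde Jq=qu$ for some $u$ of degree at most one. After subtracting a scalar from $T$, we may assume that $q=0$ or $\deg q\ne\deg p$. If $q\neq0$, the coefficient of $x$ in $u$ equals both $P_{\deg p+1}$ and $P_{\deg q+1}$, which is impossible. So $T$ annihilates $p\,\mathbb C[x]$, and its rank is $\rho$. ∎

**Remark 2.5.** Some lower bound on $\rho$ is needed in part (c). Let $T_{jk}=\psi_j^\intercal\psi_k$ with very general $\psi_j\in\mathbb C^2$, and put $h=\sum_{k<N}\psi_k\psi_k^\intercal$. The equations $a_{n+1}\psi_{n+1}+b_n\psi_n+a_n\psi_{n-1}=h\psi_n$ define a tridiagonal matrix commuting with $T$. They give
$$a_n\det(\psi_{n-1},\psi_n)=\sum_{k<n}\det(\psi_k,h\psi_k),$$
which vanishes exactly when $n=N$. So these matrices of rank two are prolate, and they depend on infinitely many parameters.

## 3. A recursion for prolate matrices

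### 3.1. Admissible sequences

We now restate the problem in terms of the polynomials (2.1). For a linear map $\pi:\mathbb C[x]\to\mathbb C^2$, define
$$\Phi_{r,N}:\{p:\deg p<N\}\to\mathbb C^{2r},\qquad p\mapsto\big(\pi(p),\pi(xp),\dots,\pi(x^{r-1}p)\big).$$
Let $\Delta_r$ be the determinant of $\Phi_{r,2r}$ in the monomial basis.

**Definition 3.1.** A sequence of polynomials $y=(y_n)_{n\ge0}$ is **admissible** if the following hold.

1. It has the form (2.1) with distinct $P_1,P_2,\dots$.
2. There is a linear map $\pi$ with $\pi(1)=(1,0)$, $\pi(x)=(0,1)$ and
$$\pi(x^my_n)=\pi(x^ny_m)\qquad\text{for all } m,n. \tag{3.1}$$
3. The map $\Phi_{r,\,r+\min(r,4)}$ is injective for every $r\ge1$.

A functional $\mu$ on $\mathbb C[x]$ is **quasi-definite** if all its Hankel determinants are nonzero. It then has orthonormal polynomials $p_j$, which are unique up to sign.

**Proposition 3.2.** *Let $y$ be admissible. Let $\mu,\nu$ be a basis of the span of the two components of $\pi$, with $\mu$ quasi-definite and $\mu(1)=1$. Then*
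$$T_{jk}=\nu(p_jp_k) \tag{3.2}$$
*is prolate with $\rho\ge4$. This construction is a bijection from the triples $(y,\mu,\nu)$ to the triples $(T,J,\widetilde J)$ of Theorem 2.3 with $\rho\geq4$, taken up to conjugation by diagonal matrices of signs.*

*Proof.* Start with $(T,J,\widetilde J)$, and put
$$\mu(p)=e_0^\intercal p(J)e_0,\qquad \nu(p)=e_0^\intercal Tp(J)e_0.$$
The bilinear forms with matrices $I$ and $T$ become $\mu(pq)$ and $\nu(pq)$. So $\mu$ is quasi-definite and (3.2) holds. The functionals $\mu,\nu$ are independent on the span of $1,x$, because $T_{01}\ne0$. This defines $\pi$. Equation (3.1) says that $\widetilde J$ is symmetric for both forms.

A vector $v$ lies in the kernel of $\Phi_{r,N}$ exactly when it is supported on $\{r,\dots,N-1\}$ and $(Tv)_k=0$ for $k<r$. Thus
$$\dim\ker\Phi_{r,N}=N-r-\operatorname{rank}T[r,N]. \tag{3.3}$$
By Proposition 2.2, condition 3 is equivalent to $\rho\ge4$.

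Conversely, start with $(y,\mu,\nu)$. The operators $x^n\mapsto x^{n+1}$ and $x^n\mapsto y_n$ raise degrees by at most one and are symmetric for both forms. In the basis $p_j$ they are therefore symmetric tridiagonal matrices $J,\widetilde J$ commuting with $T$. We have $a_n(\widetilde J-P_NJ)=(P_n-P_N)a_n(J)$, which vanishes only for $n=N$. Hence $(\widetilde J-P_NJ)_N$ is a Jacobi matrix commuting with $T_N$. ∎

### 3.2. Fifteen initial values

The **seed** $\theta(y)\in\mathbb C^{15}$ consists of the coefficients of $x^k$ in $y_n$ with $n\le5$ and $k\ge2n-4$. The polynomials $y_0,\dots,y_5$ contribute $2,3,4,3,2,1$ coefficients. In particular, the seed contains $y_0,y_1,y_2$ and $P_1,\dots,P_6$.

**The recursion.** Suppose that $n\geq3$ and that $y_0,\dots,y_{n-1}$ are known.

First, for $m\ne l$ the polynomial $x^my_l-x^ly_m$ has degree exactly $m+l+1$, with leading coefficient $P_{l+1}-P_{m+1}$. So the equations (3.1) for the pairs $m<l<n$ with $l-m\le2$ determine $\pi(x^k)$ for $k\le2n-2$.

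Next, solve the linear system
$$\pi(x^my_n)=\pi(x^ny_m),\qquad 0\le m\le n-3, \tag{3.4}$$
for the coefficients of $y_n$ that are not in the seed. The system involves only the values of $\pi$ already found. Its matrix is $\Phi_{r,\,r+\min(r,4)}$ with $r=n-2$.

We say that the recursion **breaks down** if two of the $P_n$ coincide or one of these matrices fails to be injective. By definition this does not happen for an admissible sequence. We have thus proved the following.

**Proposition 3.3.** *An admissible sequence and its map $\pi$ are recovered from the seed by the recursion.*

The system (3.4) has $2n-4$ equations in at most $n+2$ unknowns, so it is overdetermined for all $n\ge7$. One would expect infinitely many constraints on the seed. We will show that there are none, by constructing enough solutions.

## 4. Elliptic kernels

### 4.1. Pearson functionals

Fix an elliptic curve $E=\mathbb C/\Lambda$, with Weierstrass functions $\sigma$ and $\wp$, and numbers $t_1,\dots,t_8$ with sum $2$. Write $\alpha=t_7$ and $\beta=t_8$.

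The points $\frac12,t_1,\dots,t_7\in E$ define a point of the moduli space $\mathcal M$ of elliptic curves with eight marked points besides the origin. This is an irreducible variety of dimension nine. Unless we say otherwise, we assume that these eight points satisfy no nontrivial linear relation over $\mathbb Z$. All spaces below are defined by prescribing zeros and poles, so they depend algebraically on the point of $\mathcal M$.

Let $F_n$ be the $n$-dimensional space of even elliptic functions
$$\frac{p(\wp(z))}{\prod_{j=1}^{n-1}\big(\wp(z)-\wp(\alpha-j)\big)},\qquad \deg p<n.$$
Define $G_n$ in the same way with $\beta$ in place of $\alpha$, and put $F=\bigcup F_n$ and $G=\bigcup G_n$. By partial fractions, $FG\subseteq F+G$.

Because $\sum t_i=2$, the following functions are elliptic:
$$Q(z)=\frac{\prod_{i=1}^8\sigma(z+t_i)}{\sigma(2z)\,\sigma(z+\frac12)^4},\qquad R(z)=-\frac{Q(z)}{Q(-z-1)}=\frac{\sigma(2z+2)}{\sigma(2z)}\prod_{i=1}^8\frac{\sigma(t_i+z)}{\sigma(t_i-z-1)}.$$
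Let $Z=\{z\in E:2z=-1\}$ be the fixed set of $z\mapsto-z-1$. The function $Q$ has even order at each point of $Z$. Hence
$$R(z)R(-z-1)=1,\qquad R=-1\ \text{ on } Z. \tag{4.1}$$

Put $u=\wp(z+\frac12)$, $u_j=\wp(\alpha-j+\frac12)$ and $v_j=\wp(\beta-j+\frac12)$ for $j\ge1$. Let $\mathcal K$ be the space of rational functions of $u$ that are $O(u^{-2})$ at infinity and whose poles are simple and lie among the $u_j,v_j$. For $\kappa\in\mathcal K$, viewed as a function of $z$, set
$$\partial\kappa=Q(z)\kappa(z)+Q(-z)\kappa(-z).$$

**Lemma 4.1.** *We have $F+G=F_2\oplus\partial\mathcal K$.*

*Proof.* A basis of $\mathcal K$ is given by
$$\kappa_1'=\frac1{(u-u_1)(u-v_1)},\qquad \kappa_j=\frac1{(u-u_1)(u-u_j)},\qquad \kappa_j'=\frac1{(u-v_1)(u-v_j)}\quad(j\ge2).$$
The function $1/(u-u_j)$ has poles at $z=\alpha-j$ and $z=-\alpha+j-1$, and similarly for $v_j$. The zeros of $Q$ cancel the poles at $-\alpha$ and $-\beta$. The decay of $\kappa$ cancels the pole of $Q$ at $-\frac12$. The simple poles of $Q$ on the $2$-torsion $E[2]$ disappear in the even function $\partial\kappa$.

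It follows that $\partial\kappa_j\in F_{j+1}$ and $\partial\kappa_j'\in F_2+G_{j+1}$. Their residues at $\alpha-j$ and $\beta-j$ are nonzero multiples of $Q(\alpha-j)$ and $Q(\beta-j)$, respectively. These values are nonzero, so each basis element contributes exactly one new pair of poles. ∎

A **Pearson functional** is a linear functional on $F+G$ that vanishes on $\partial\mathcal K$. By the lemma, these form a two-dimensional space.

To see their meaning, suppose that $w(z+1)=R(z)w(z)$. Then
$$w\,\partial\kappa=(wQ\kappa)(z)-(wQ\kappa)(z-1). \tag{4.2}$$
So a sum or integral against $w$ is a Pearson functional whenever the boundary terms vanish. The equation for $w$ is the one satisfied by the eight-parameter product of elliptic gamma functions in [Sp]. We will only need finite sums.

**Lemma 4.2.** *For very general parameters the following hold.*

*(a) For every Pearson functional $\mathcal L$ outside countably many lines, the pairing $\mathcal L(fg)$ is nondegenerate on $F_r\times G_r$ for all $r$.*

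*(b) If $f\in F_{2r}$ and all Pearson functionals vanish on $fG_r$, then $f=0$.*

*Proof.* For fixed $r$, each claim is the nonvanishing of a determinant. It is enough to check this at one point where the proof of Lemma 4.1 applies. Take $t_1+t_2=t_3+t_4=1-r$, with the parameters otherwise very general.

Put $w_0=1$ and $w_{j+1}=R(t_1+j)w_j$. The numbers $w_0,\dots,w_{r-1}$ are finite and nonzero. Define
$$\mathcal L_1(h)=\sum_{j=0}^{r-1}w_j\,h(t_1+j).$$
As in (4.2), the sum $\mathcal L_1(\partial\kappa)$ telescopes, leaving $w_0(Q\kappa)(-t_1)+w_{r-1}(Q\kappa)(-t_2)=0$. So $\mathcal L_1$ is a Pearson functional. Define $\mathcal L_3$ in the same way from $t_3$.

The function $\wp$ takes distinct values at the $2r$ nodes. Evaluation at any $n$ of them is therefore an isomorphism on $F_n$ and on $G_n$. This shows that $\mathcal L_1$ is nondegenerate on $F_r\times G_r$. It also shows that a function $f$ as in (b) vanishes at all $2r$ nodes, so $f=0$. ∎

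### 4.2. Difference operators

Let $\mathcal A_\alpha$ be the space of elliptic functions with at most simple poles on $E[2]\cup Z\cup\{\alpha-1\}$, no other poles, and zeros at $-t_1,\dots,-t_6,-\alpha$. It has dimension two by Riemann–Roch. A nonzero $A\in\mathcal A_\alpha$ has two further **free zeros**, where a missing pole counts as a zero. By Abel's theorem their sum is $\alpha-\beta-1$.

Let $\mathcal D$ be the space of operators
$$(Df)(z)=A(z)f(z+1)+A(-z)f(z-1)+B(z)f(z).$$
Here $A\in\mathcal A_\alpha$, and $B$ is an even elliptic function, with at most simple poles on $Z\cup(-Z)$ and no others, such that $A+B$ is regular on $Z$. The function $A$ determines $B$ up to a constant, so $\dim\mathcal D=3$.

Put $A^\dagger(z)=R(z)A(-z-1)$. Comparing zeros and poles shows that $A^\dagger\in\mathcal A_\beta$, and that its free zeros are the images of those of $A$ under $z\mapsto-z-1$. By (4.1), $A^\dagger$ and $A$ have the same residues on $Z$. Let $D^\dagger$ be the operator formed from $A^\dagger$ and the same $B$.

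**Lemma 4.3.** *Let $D\in\mathcal D$.*

*(a) We have $DF_n\subseteq F_{n+1}$ and $D^\dagger G_n\subseteq G_{n+1}$. If $A\neq0$, each of the inclusions $DF_n\subseteq F_n$ and $D^\dagger G_n\subseteq G_n$ holds exactly when $\alpha-n$ is a free zero of $A$.*

*(b) For $f\in F$ and $g\in G_k$, we have $(Df)g-f(D^\dagger g)=\partial\kappa$, where $\kappa\in\mathcal K$ has no pole at $v_j$ for $j>k$.*

*Proof.* (a) Let $f\in F_n$. The function $Df$ is even, so it has no simple poles on $E[2]$. It is regular on $Z$, because $f(z+1)=f(z)$ there and $A+B$ is regular.

The zero of $A$ at $-\alpha$ cancels the pole of $f(z+1)$ at that point. The remaining poles of $Df$ are simple and lie among $\pm(\alpha-1),\dots,\pm(\alpha-n)$. The residue at $\alpha-n$ is $A(\alpha-n)\operatorname{Res}_{\alpha-n+1}f$ if $n\ge2$, and $f\operatorname{Res}_{\alpha-1}A$ if $n=1$. This proves the claims for $D$.

In the same way, $D^\dagger G_n\subseteq G_n$ exactly when $\beta-n$ is a free zero of $A^\dagger$, that is, when $n-1-\beta$ is a free zero of $A$. In that case the other free zero is $\alpha-n$, and conversely.

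(b) The left side equals $C(z)+C(-z)$, where
$$C(z)=A(z)f(z+1)g(z)-A^\dagger(z)g(z+1)f(z).$$
By (4.1), $C(z)=-R(z)C(-z-1)$. Hence $\kappa=C/Q$ is invariant under $z\mapsto-z-1$, so it is a rational function of $u$.

The zeros of $Q$ at $-t_1,\dots,-t_6$ are zeros of $C$, and the poles of $C$ on $E[2]$ are poles of $Q$. At points of $Z$ the function $C$ has at most a simple pole, while $\kappa$ has even order. So $\kappa$ is regular on $Z$ and vanishes to order at least four at $-\frac12$. Its other poles are simple and lie over the $u_j$ and $v_1,\dots,v_k$. ∎

### 4.3. The kernels

Take very general parameters, and a basis $\mathcal L,\mathcal L'$ of the Pearson functionals with $\mathcal L$ as in Lemma 4.2(a). Choose a basis $I,X,Y$ of $\mathcal D$ such that $X$ preserves no $F_n$.

The maps $p\mapsto p(X)1$ and $p\mapsto p(X^\dagger)1$ identify the polynomials of degree less than $n$ with $F_n$ and $G_n$. Put $\mu(p)=\mathcal L(p(X)1)$ and $\nu(p)=\mathcal L'(p(X)1)$. Lemma 4.3(b) gives
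$$\mathcal L\big(p(X)1\cdot q(X^\dagger)1\big)=\mu(pq),$$
and likewise for $\mathcal L'$ and $\nu$. So $\mu$ is quasi-definite. If $p_j$ are its orthonormal polynomials, then $f_j=p_j(X)1$ and $g_j=p_j(X^\dagger)1$ satisfy $\mathcal L(f_jg_k)=\delta_{jk}$.

**Definition 4.4.** The symmetric matrix $T_{jk}=\mathcal L'(f_jg_k)=\nu(p_jp_k)$ is called an **elliptic kernel**.

**Theorem 4.5.** *An elliptic kernel is prolate with $\rho=\infty$. The matrices of $X$ and $Y$ in the basis $f_j$ can be taken as $J$ and $\widetilde J$, and then*
$$P_n=\varphi\big(\wp(c-n)\big),\qquad c=\tfrac12(\alpha+\beta+1), \tag{4.3}$$
*for a Möbius transformation $\varphi$.*

*Proof.* The matrix of $D\in\mathcal D$ has entries $D_{jk}=\mathcal L((Df_k)g_j)=\mathcal L(f_k\,D^\dagger g_j)$. It is tridiagonal by Lemma 4.3(a). For $D=X$ it is the Jacobi matrix of the polynomials $p_j$.

Let $A_X,A_Y$ be the coefficients $A$ of $X,Y$, and put $P_n=(A_Y/A_X)(\alpha-n)$. The operator $Y-P_nX$ preserves $F_n$, and its adjoint preserves $G_n$. Thus $Y_{n,n-1}=P_nX_{n,n-1}$ and $Y_{n-1,n}=P_nX_{n-1,n}$, so the matrix of $Y$ is symmetric. Applying $\mathcal L'$ to Lemma 4.3(b) now shows that both matrices commute with $T$.

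The function $A_Y/A_X$ has order two and is invariant under $z\mapsto\alpha-\beta-1-z$. This gives (4.3), and it shows that the $P_n$ are distinct. So $(Y-P_NX)_N$ is a Jacobi matrix commuting with $T_N$. Finally, Lemma 4.2(b) says that $\Delta_r\ne0$ for all $r$. Hence $\rho=\infty$ by (3.3). ∎

## 5. Completeness of the elliptic family

### 5.1. The seeds of elliptic kernels

The spaces $\mathcal D$ form a vector bundle of rank three over a dense open subset of $\mathcal M$. Let $W$ be the total space of the bundle of pairs $(X,Y)$. It is irreducible of dimension $9+6=15$.

A very general point of $W$ gives an admissible sequence, defined by $YX^n1=y_n(X)1$. The coefficients of the $y_n$ and the values $\pi(x^k)$ are rational functions on $W$. In particular, the seed is a rational map $\theta:W\dashrightarrow\mathbb C^{15}$.

**Proposition 5.1.** *The map $\theta$ is dominant.*

*Proof.* Suppose not. Then a nonzero rational vector field $\xi$ on $W$ annihilates all components of $\theta$. By Proposition 3.3, the coefficients of the $y_n$ and the values $\pi(x^k)$ lie in the field generated by these components. So $\xi$ annihilates all of them, and hence every $\Delta_r$.

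As local analytic coordinates on $\mathcal M$ we use the invariants $g_2,g_3$ of $\Lambda$, the number $c$, and $s_i=t_i+\beta$ for $1\le i\le6$. We show in three steps that $\xi=0$.

*Step 1: $\xi$ annihilates $g_2,g_3,c$ and $\varphi$.* By (4.3), it suffices to show that the map $(g_2,g_3,c,\varphi)\mapsto(P_1,\dots,P_6)$ has a generically nonzero Jacobian. The function $\wp$ is meromorphic in $(z,g_2,g_3)\in\mathbb C^3$, and
$$\wp(z)=z^{-2}+\frac{g_2}{20}z^2+\frac{g_3}{28}z^4+\text{terms of higher degree in } g_2,g_3.$$
At $g_2=g_3=0$ and $\varphi=\mathrm{id}$, the columns of the Jacobian are nonzero multiples of
$$z^2,\quad z^4,\quad z^{-3},\quad 1,\quad z^{-2},\quad z^{-4},$$
evaluated at $z=c-1,\dots,c-6$. For real $c>6$ they are independent, by Descartes' rule of signs.

*Step 2: $\xi$ annihilates each $s_i$.* Suppose that $\xi s_i\ne0$. By Step 1,
$$\xi\big(\wp(s_i)/\wp(\tfrac12)\big)=\wp'(s_i)\,(\xi s_i)/\wp(\tfrac12),$$
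and this is a nonzero rational function on $W$.

The irreducible hypersurfaces $H_k=\{s_i=k\text{ in }E\}$, for $k=2,3,\dots$, are distinct. So we can fix $k$ such that, at the general point of $H_k$, the field $\xi$ is regular and the function above is nonzero. Then $\xi$ is transversal to $H_k$. Consequently, a nonzero rational function annihilated by $\xi$ cannot vanish along $H_k$. We will reach a contradiction by showing that $\Delta_{k+1}$ vanishes there.

At a very general point of $H_k$, all the values $Q(\alpha-j)$ are nonzero, and $Q(\beta-j)=0$ only for $j=k$. The equations $\mathcal L(\partial\kappa_j)=0$ still extend an arbitrary functional on $F_2$ uniquely to $F$. In particular, $\pi$ is regular at this point. The equations $\mathcal L(\partial\kappa_j')=0$ with $j<k$ extend it further to $F+G_k$.

The function $\partial\kappa_k'$ has lost its pole at $\beta-k$, so it lies in $G_k$. It imposes at most one linear condition on this two-dimensional space of functionals. Choose a nonzero $\mathcal L$ satisfying the condition.

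Every $A^\dagger$ vanishes at $-t_i=\beta-k$, so $X^\dagger G_k\subseteq G_k$. Lemma 4.3(b) persists on $H_k$ by continuity, and it gives
$$\mathcal L((Xf)g)=\mathcal L(f\,X^\dagger g)\qquad(f\in F,\ g\in G_k).$$
Let $q$ be the characteristic polynomial of $X^\dagger$ on $G_k$. The functional $\mu(p)=\mathcal L(p(X)1)$ is a nonzero combination of the components of $\pi$. For every polynomial $p$,
$$\mu(qp)=\mathcal L\big(p(X)1\cdot q(X^\dagger)1\big)=0.$$
Since $\deg q=k$, this is a linear relation among the rows of $\Phi_{k+1,2k+2}$. Thus $\Delta_{k+1}$ vanishes on $H_k$. It is not identically zero by Theorem 4.5, so we have a contradiction.

*Step 3: $\xi=0$.* By the first two steps, $\xi$ fixes the point of $\mathcal M$ and the function $A_Y/A_X$. It is therefore tangent to the orbits of
$$(X,Y)\mapsto(\lambda X+\tau,\ \lambda Y+\tau').$$
This transformation multiplies $\Delta_2$ by $\lambda^6$, so $\xi$ has no component in the direction of $\lambda$. With $\lambda=1$, it adds $N(\tau'-P_N\tau)$ to the trace of $Y-P_NX$ on $F_N$. These traces are functions of the coefficients of the $y_n$, so $\xi$ annihilates them. As $P_1\ne P_2$, the other two components of $\xi$ vanish as well. ∎

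We can now show that the overdetermined systems (3.4) impose no conditions.

**Theorem 5.2.** *A very general $\theta\in\mathbb C^{15}$ is the seed of an elliptic kernel. For an arbitrary $\theta$, each system (3.4) is consistent as long as the recursion has not broken down. If it never breaks down, it produces an admissible sequence, and this sequence and its map $\pi$ are coefficientwise limits of those of elliptic kernels.*

*Proof.* The image of a dominant map contains a dense open set. Since $\dim W=15$, the countably many proper subvarieties of $W$ that we have excluded map into proper subvarieties of $\mathbb C^{15}$. This proves the first claim.

Given any $\theta$, choose seeds $\theta^{(i)}\to\theta$ of elliptic kernels. Suppose by induction that $y_m^{(i)}\to y_m$ for $m<n$. As $P_1,\dots,P_n$ are distinct, we get $\pi^{(i)}(x^k)\to\pi(x^k)$ for $k\le2n-2$.

Thus (3.4) is a limit of consistent linear systems, and its matrix is injective. It follows that it is consistent and that $y_n^{(i)}\to y_n$. Every equation (3.1) is imposed at some stage of the recursion, so the resulting sequence is admissible. ∎

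### 5.2. Proof of the Main Theorem

Parts (a) and (b) are Theorem 2.3 and Proposition 2.4.

For (c), let $T$ correspond to $(y,\mu,\nu)$ under Proposition 3.2. Choose elliptic sequences with $\pi^{(i)}\to\pi$, as in Theorem 5.2. By Lemma 4.2(a), we can choose bases $\mu^{(i)}\to\mu$ and $\nu^{(i)}\to\nu$ of the spans of their components with each $\mu^{(i)}$ quasi-definite. With suitable signs, the orthonormal polynomials converge. So the elliptic kernels $\nu^{(i)}(p_j^{(i)}p_k^{(i)})$ converge entrywise to $T$.

Next, suppose that $T'$ is prolate with $\rho(T')\ge4$ and $T_7'=T_7$. The two matrices have the same space $V_6$. By Theorem 2.3 we can choose their pairs $J,\widetilde J$ to agree in the first six rows, since only countably many hyperplanes must be avoided in choosing $J$. Then the polynomials $y_0,\dots,y_5$ agree, and so do the values of $\mu$ and $\nu$ on $1$ and $x$. By Propositions 3.3 and 3.2, $T$ and $T'$ differ only by signs.

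For (d), the first sentence is Theorem 4.5. By Propositions 3.2 and 3.3 and Theorem 5.2, the triples $(T,J,\widetilde J)$ with $\rho\ge4$ correspond, up to signs, to those points
$$\big(\theta,\ \mu(x),\ \nu(1),\ \nu(x)\big)\in\mathbb C^{18}$$
at which the recursion does not break down, $\mu$ is quasi-definite, and $\nu$ is independent of $\mu$. A very general point of $\mathbb C^{18}$ satisfies these conditions and gives an elliptic kernel. For fixed $T$, the choice of $J,\widetilde J$ in $V$ accounts for six parameters, which leaves twelve. ∎

## 6. Prolate matrices without bispectrality

### 6.1. Growth of Fourier algebras

Let $\psi(n,y)$ be a function of $n\in\{0,1,2,\dots\}$ and a second variable $y$. Its **Fourier algebra** consists of the band matrices $L$, acting in $n$, such that $L\psi=S\psi$ for some operator $S$ acting in $y$. We allow the settings of both [CZ] and [CGYZ].

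- In the discrete case, $y\in\{0,1,2,\dots\}$ and $S$ is a band matrix. We call $\psi$ **regular** if, for every $r$, any $r$ consecutive functions $\psi(n,\cdot)$ are linearly independent on $\{0,\dots,r-1\}$.
- In the continuous case, the $\psi(n,\cdot)$ are holomorphic on a domain and $S$ is a differential operator with meromorphic coefficients. We call $\psi$ **regular** if these functions are linearly independent.

If $\psi$ is bispectral, its Fourier algebra contains a diagonal matrix $f(n)$, the eigenvalue of the operator in $y$. The binomial function of [CZ] is regular and has $f(n)=n$.

**Lemma 6.1.** *If $\psi$ is regular, the words of length at most $d$ in finitely many fixed elements of its Fourier algebra span a space of dimension $O(d^2)$.*

*Proof.* Each word $L$ comes with an operator $S$, and the bandwidths and orders are at most some $m=O(d)$.

In the discrete case, suppose that the first $2m+1$ rows of $S$ vanish. Then $L\psi=0$ for $y\le2m$, so $L=0$ by regularity.

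In the continuous case, choose a point where the coefficients are holomorphic and all Wronskians of consecutive functions $\psi(n,\cdot)$ are nonzero. If the $2m$-jets of the coefficients of $S$ vanish there, then again $L=0$.

In both cases we have imposed at most $(2m+1)^2$ linear conditions. ∎

**Theorem 6.2.** *Let $T$ be prolate with $\rho\ge2$. Suppose that $P_n=\phi(z_0+n\eta)$, where $\phi$ is a nonconstant elliptic function on a curve $E$ and $\eta\in E$ has infinite order. Then no Fourier algebra of a regular $\psi$ contains $J$, $\widetilde J$ and a diagonal matrix $f(n)$ that takes each value finitely often. In particular, this holds for every elliptic kernel.*

*Proof.* Suppose that one does. Let $U_d$ be the span of the sequences
$$n\mapsto f(n+i)^eP_{n+j},\qquad 0\le i,e\le d,\quad 1\le j\le d.$$
Fix $k$ with $d\le k\le2d$. Take a product of $k$ copies of $J$, replace the $j$th from the right by $\widetilde J$, and insert $f^e$ after the first $i$ factors from the right. This word has bandwidth at most $k$, and its $(n+k,n)$ entry is
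$$a_{n+1}(J)\cdots a_{n+k}(J)\,f(n+i)^eP_{n+j}.$$
So the words of length at most $3d$ span a space of dimension at least $(d+1)\dim U_d$. Lemma 6.1 gives $\dim U_d=O(d)$.

The translates $\phi(z+j\eta)$ are linearly independent, as one sees from their poles. For large $d$, the $d(d+1)$ sequences with $i=0$ must be dependent. Hence there is a nonzero polynomial $\Pi(z,w)\in\mathbb C(E)[w]$ with $\Pi(z_0+n\eta,f(n))=0$ for all $n$.

Let $\mathbb K$ be the quotient of the ring of all sequences by a maximal ideal containing the finitely supported ones. Evaluation at the points $z_0+n\eta$ embeds $\mathbb C(E)$ in the field $\mathbb K$. The class $f_i$ of the sequence $f(n+i)$ is a root of $\Pi(z+i\eta,w)$. It is not constant, because $f$ is finite-to-one.

Thus $f_0,\dots,f_d$ are nonconstant functions on a finite cover of $E$. The poles of $f_i$ lie over $\Sigma-i\eta$, where $\Sigma$ is the finite set of poles of the coefficients of $\Pi$ after it is made monic. Since $\eta$ has infinite order, there is an $m$, independent of $d$, such that the sets $\Sigma-i\eta$ with $m\mid i$ are disjoint.

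Comparing poles, we see that the powers $f_i^e$ with $m\mid i$ and $1\le e\le d$ are linearly independent over $\mathbb C$. Multiplying them by the class of $P_{n+1}$ gives $\dim U_d\ge d^2/m$, a contradiction. ∎

### 6.2. A real example

The Main Theorem is stated over $\mathbb C$, but the failure of bispectrality already occurs for real matrices. Let $z(x)=\operatorname{sc}(x)$, with modulus in $(0,1)$, complementary modulus $k'$ and real period $2K$. Its derivative is positive on the real line away from the poles.

**Proposition 6.3.** *Let $\eta$ be real with $\eta/K$ irrational. For all but countably many real $x_0$, the matrix (1.1) is real and prolate with $\rho=\infty$, and it satisfies the hypotheses of Theorem 6.2.*

*Proof.* Write $z_j=z(x_j)$, $z_j'=z'(x_j)$, $r_j=z_{j-1}z_j$, $s=z(\eta)$ and $s'=z'(\eta)$. Outside a countable set of $x_0$, the $z_j$ are finite and distinct, no sum $z_j+z_k$ vanishes, and the $r_j$ are distinct. Cauchy's determinant gives $\rho=\infty$.

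By the addition theorem,
$$z_{j\pm1}=\frac{s'z_j\pm sz_j'}{1-k'^2s^2z_j^2}.$$
These are the two roots in $w$ of $\Gamma(z_j,w)$, where
$$\Gamma(z,w)=z^2+w^2-2s'zw-s^2-k'^2s^2z^2w^2.$$
For constants $\lambda,\tau$, consider the symmetric function
$$H(z,w)=\frac{(zw+r_0)(\lambda zw+\tau)}{(z+w)\,\Gamma(z,-w)}.$$
Partial fractions in $w$ give
$$H(z_j,w)=\frac{c_{j+1}/z_j'}{w+z_{j+1}}+\frac{b_j}{w+z_j}+\frac{c_j/z_j'}{w+z_{j-1}},\qquad c_j=\frac{(r_0-r_j)(\tau-\lambda r_j)}{2s(z_j-z_{j-1})},$$
for certain numbers $b_j$. Note that $c_0=0$.

Let $M$ be the symmetric tridiagonal matrix with diagonal entries $b_j$ and with $a_j(M)=c_j/\sqrt{z_{j-1}'z_j'}$. Then
$$(MT)_{jk}=\sqrt{z_j'z_k'}\;H(z_j,z_k).$$
This is symmetric in $j$ and $k$, so $M$ commutes with $T$.

The choices $(\lambda,\tau)=(0,1)$ and $(-1,0)$ give $J$ and $\widetilde J$, with $P_n=r_n$. These numbers are distinct, so $T$ is prolate. They are the values at $x_0+n\eta$ of the nonconstant elliptic function $z(x-\eta)z(x)$, as Theorem 6.2 requires. ∎
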